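\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}

\title{Integer Length Lossless Coding over a Total Variation Ball: A Tight Bound for Binary Codes and an Optimal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prefix codes that minimize the worst-case average codeword length over a total variation ball of radius $R=2\alpha\in(0,2]$ around a nominal distribution on a finite alphabet. Charalambous, Charalambous and Loyka solved this problem for real-valued lengths, where the optimal value is the largest entropy in the ball. Rounding their solution costs less than one bit. We treat the problem with integer lengths. First, for binary codes and every radius, we determine the supremum over all nominal distributions of the difference between the integer and real optima. It equals $1+\alpha-h(\alpha)$ for $\alpha\le 0.3290\ldots$, then $\alpha+0.0860\ldots$ up to $\alpha=0.4426\ldots$, and $\log_2(1+\alpha)$ thereafter, where $h$ is the binary entropy function. Both the Shannon code and the Huffman code of the maximum entropy distribution can exceed this bound. Second, for any fixed code alphabet and sorted nominal probabilities, we compute an exactly optimal prefix code in a linear number of arithmetic operations.
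\end{abstract}

\section{Introduction}

When the source distribution is known, the average length of an optimal binary prefix code exceeds the entropy by less than one bit \cite{CT}. The constant one cannot be lowered in general, but better bounds hold under side information. Gallager \cite{Gallager} proved the bound $p+0.0861$, where $p$ is the largest probability. If the source contains a symbol of probability $p<1/2$, the tight bound is $1+p-h(p)$, where $h$ is the binary entropy function. This was conjectured by Ye and Yeung \cite{YY} and proved by Mohajer, Pakzad and Kakhbod \cite{MPK}.

When the distribution is only known to lie in a class, one may minimize the largest average length over the class. For real-valued lengths and a compact convex class, this amounts to maximizing entropy \cite{GD,KYI}. Coding for relative entropy balls is studied in \cite{RC,BRC}. For a total variation ball, Charalambous, Charalambous and Loyka \cite{CCL} showed that the optimal real lengths are $-\log\nu^\dagger(x)$, where the weight vector $\bm\nu^\dagger$ is obtained by merging the largest and the smallest nominal probabilities. They compute it in linear time from sorted input. The same vector appears as the entropy maximizer in the work of Ho and Yeung \cite{HY}, and a related merging rule is given in \cite{CCR}. To obtain an actual prefix code, \cite{CCL} rounds the real lengths up. This places the optimal integer pay-off $\LL^*_\alpha(\bm\mu)$, for the ball of radius $2\alpha$ around $\bm\mu$, in the range
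\begin{equation}\label{old}
\HH(\bm\nu^\dagger)\le \LL^*_\alpha(\bm\mu)<\HH(\bm\nu^\dagger)+1 .
\end{equation}
We know of no sharper published bound for this problem. Redundancy bounds for Huffman codes do not apply directly, because $\bm\nu^\dagger$ need not be the worst source for a code with integer lengths.

This paper strengthens the result of \cite{CCL} in three ways.
\begin{enumerate}
\item For binary codes and every $\alpha\in(0,1]$, the constant one in \eqref{old} is replaced by the best possible constant $\Delta(\alpha)$ (Theorem~\ref{main}). It is below one for $0<\alpha<1$, and its least value is about $0.415$.
\item For every code alphabet, a bound of Gallager's type is given in terms of $\alpha$ and the largest weight (Corollary~\ref{cor}).
\item For every fixed code alphabet and sorted input, an optimal integer code is computed in linear time (Theorem~\ref{exact}). This matches the cost of the real-valued solution in \cite{CCL}.
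\end{enumerate}

The first item is the main result. Its proof starts by rounding the ideal lengths in the order of their fractional parts, an idea used in the generalized Shannon code of Drmota and Szpankowski \cite{DS}. One step splits off a dominant symbol, as in \cite{MPK}, whose bound has the same form as the first branch of $\Delta$. The new difficulty is that assigning two different lengths to a merged group of symbols lets the maximizing source gain a fixed amount, even when each of those symbols is very unlikely. The algorithm uses the representation of code trees by paths due to Larmore and Przytycka \cite{LP}, which underlies work on codes with prescribed length limits \cite{Baer,GZ,ChiLian}. Here no limits are prescribed, and we show that one unconstrained shortest path computation suffices.

Section~\ref{sec:form} states the problem and recalls its real-valued solution. Section~\ref{sec:main} derives the bound and the algorithm. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

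\section{Problem Formulation}\label{sec:form}

Let $\Sigma=\{x_1,\ldots,x_n\}$, $n\ge2$, and let $\bm\mu$ be a nominal distribution with $\mu(x_1)\ge\cdots\ge\mu(x_n)\ge0$. Codewords are $D$-ary, and logarithms and the entropy $\HH$ are taken to base $D$. We write $(a)^+=\max\{a,0\}$. An integer vector $\bl=(l(x))_{x\in\Sigma}$ is the length vector of a prefix code if and only if
\[
K(\bl):=\sum_{x}D^{-l(x)}\le1 .
\]
We call such a vector a \emph{code}. For $\alpha=R/2\in(0,1]$, let $\mathbb B_{\bm\mu}(R)$ be the set of distributions $\bm\nu$ on $\Sigma$ with $\sum_x|\nu(x)-\mu(x)|\le R$.

\begin{problem}\label{prob}
Given $\bm\mu$ and $\alpha\in(0,1]$, find a code that attains
\[
\LL^*_\alpha(\bm\mu):=\min_{\bl}\LL_\alpha(\bl),\qquad
\LL_\alpha(\bl):=\max_{\bm\nu\in\mathbb B_{\bm\mu}(2\alpha)}\sum_x\nu(x)l(x),
\]
and determine how far this value can lie above the minimum over real vectors with $K(\bl)\le 1$.
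\end{problem}

We recall the real-valued solution \cite{CCL,HY}. Put $\alpha_{\max}=\sum_x(1/n-\mu(x))^+$. If $\alpha\ge\alpha_{\max}$, let $\bm\nu^\dagger$ be uniform. Otherwise there are levels $0<\underline w<1/n<\overline w$ with
\begin{equation}\label{levels}
\sum_x(\underline w-\mu(x))^+=\sum_x(\mu(x)-\overline w)^+=\alpha,
\end{equation}
and we let $\nu^\dagger(x)=\min\{\overline w,\max\{\underline w,\mu(x)\}\}$. The real minimum is $\HH(\bm\nu^\dagger)$, which is also the largest entropy in the ball. Indeed, $\bm\nu^\dagger$ lies in the ball, so no pay-off is smaller than $\HH(\bm\nu^\dagger)$. Conversely, for $l=-\log\nu^\dagger$ every source in the ball has average length at most $\sum_x\mu(x)l(x)+\alpha(l_{\max}-l_{\min})=\HH(\bm\nu^\dagger)$.

\section{Main Results}\label{sec:main}

We first bound the pay-off of a code by its average length under $\bm\nu^\dagger$ plus two penalties. We then construct codes for which this sum is small, and show that the resulting bound is tight. Finally we compute an optimal code.

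\subsection{Equivalent Pay-off for Integer Lengths}

The following expression is the usual upper expectation for a total variation neighbourhood; see \cite{HS,DeBock}.

\begin{lemma}\label{layer}
For a code $\bl$, let $E_k=\{x:l(x)\ge k\}$. Then
\begin{equation}\label{payoff}
\LL_\alpha(\bl)=\sum_{k=1}^{l_{\max}}\min\{1,\mu(E_k)+\alpha\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:layer}.
\end{proof}

Let $\bm\nu$ be a strictly positive distribution on a nonempty finite set. Let $U$ be the set of its least probable symbols. Let $T$ be the set of its most probable symbols, except that $T=\emptyset$ when $\bm\nu$ is uniform. Write
\[
t=|T|,\quad u=|U|,\quad p=\max_x\nu(x),\quad \tau=\nu(T)=tp,\quad r=1-\tau,\quad q=\nu(U).
\]
The pair $(\bm\nu,\alpha)$ is \emph{admissible} if $0<\alpha\le q$. In that case $\alpha\le q\le r$. The pair $(\bm\nu^\dagger,\alpha)$ is always admissible. This is clear when $\bm\nu^\dagger$ is uniform. For $\alpha<\alpha_{\max}$, the sets $T$ and $U$ are the two merged groups of \cite{CCL}, and \eqref{levels} gives
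\begin{equation}\label{masses}
\mu(T)=\tau+\alpha,\qquad \mu(U)=q-\alpha,\qquad \mu(x)=\nu^\dagger(x)\ \text{ for }x\notin T\cup U .
\end{equation}

An integer vector $\bl$ is \emph{regular} if $\nu(x)>\nu(x')$ implies $l(x)\le l(x')$, and the lengths within each of $T$ and $U$ differ by at most one. If two lengths occur on $U$, let $i$ be the number of symbols of $U$ with the larger one. Define $j$ in the same way for $T$. The \emph{penalties} are
\begin{equation}\label{pen}
\pi_U=\alpha\Big(1-\frac iu\Big),\qquad \pi_T=\min\Big\{(t-j)p,\ \frac{\alpha j}{t}\Big\}.
\end{equation}
The penalty of a group is zero if the group is empty or $\bl$ is constant on it. This agrees with \eqref{pen} for $i=u$ and for $j=t$. Set
\[
\Phi(\bl)=\sum_x\nu(x)l(x)-\HH(\bm\nu)+\pi_T+\pi_U .
\]

\begin{lemma}\label{transfer}
Let $0<\alpha<\alpha_{\max}$ and $\bm\nu=\bm\nu^\dagger$. Every regular code $\bl$ satisfies $\LL^*_\alpha(\bm\mu)-\HH(\bm\nu^\dagger)\le\Phi(\bl)$.
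\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

\subsection{Rounding Rule and Tight Bound}

Fix an admissible pair $(\bm\nu,\alpha)$. For $\lambda>0$ and an integer vector $\bl$, possibly with negative entries, put
\[
z(x)=\lambda D^{-l(x)}/\nu(x),\qquad\text{so that}\qquad \lambda K(\bl)=\sum_x\nu(x)z(x).
\]
The \emph{rounding rule} starts with $\lambda=1/D$ and the vector for which every $z(x)\in[1,D)$. At this point $K(\bl)\ge D$. Now increase $\lambda$. Whenever some symbols reach $z(x)=D$, hold $\lambda$ fixed and add one to their lengths, one symbol at a time. The symbols of $T$ are taken consecutively, and so are those of $U$. Stop immediately after the first increment that makes $K(\bl)\le1$. Throughout, $1\le z(x)\le D$ and hence $K(\bl)\le D/\lambda$, so the rule does stop.

From now on $\lambda$ denotes the final value of the parameter and $\bl^\flat$ the final code. The last symbol lengthened is the \emph{critical symbol} $x^\flat$. With the penalties evaluated at $\bl^\flat$, define
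\[
y=\frac{\lambda(1-K(\bl^\flat))}{D-1}+\pi_T+\pi_U,\qquad
\psi(v)=\log v-\frac{v-1}{D-1},\qquad \sigma_D=\max_{v>0}\psi(v).
\]

\begin{lemma}\label{round}
The rounding rule has the following properties.
\begin{enumerate}
\item Every vector $\bl$ that occurs at the final value of $\lambda$ is regular, and
\begin{equation}\label{lag}
\sum_x\nu(x)l(x)-\HH(\bm\nu)\le\psi(\lambda)+\frac{\lambda(1-K(\bl))}{D-1}.
\end{equation}
In particular, $\Phi(\bl^\flat)\le\psi(\lambda)+y$.
\item $0\le\lambda(1-K(\bl^\flat))/(D-1)<\nu(x^\flat)$. Only a group containing $x^\flat$ can have a nonzero penalty at $\bl^\flat$. Moreover, $\pi_U\le\alpha$ and $\pi_T\le\alpha(1-\alpha)$.
\item $1+(D-1)y\le\lambda<D$, and $\lambda/\nu(x^\flat)$ is an integer power of $D$.
\item If $D=2$ and $x^\flat\in U$, then $y\le\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

Let $D=2$. Then $\psi(v)=1+\log v-v$ is concave and peaks at $v=\log e$. Its maximum is Gallager's constant
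\[
\sigma:=\sigma_2=1+\log\log e-\log e=0.08607\ldots .
\]
Let $\alpha_0=0.3290\ldots$ be the root of $h(\alpha)=1-\sigma$ in $(0,1/2)$, and let $\alpha_1=\log e-1=0.4426\ldots$. On $[0,1]$ define
\begin{align}
A(\alpha)&=1+\alpha-h(\min\{\alpha,1/2\}),\nonumber\\
G(\alpha)&=\alpha+\max_{v\ge1+\alpha}\psi(v)=
\begin{cases}\alpha+\sigma,&\alpha\le\alpha_1,\\ \log(1+\alpha),&\alpha\ge\alpha_1,\end{cases}\label{G}
\end{align}
and $\Delta=\max\{A,G\}$. On $[\alpha_1,1/2]$ we have $A(\alpha)<\alpha+0.02$ and $G(\alpha)>\alpha+0.08$. On $[1/2,1]$ we have $A(\alpha)=\alpha\le G(\alpha)$. Therefore
\begin{equation}\label{Delta}
\Delta(\alpha)=\begin{cases}
1+\alpha-h(\alpha),&0\le\alpha\le\alpha_0,\\
\alpha+\sigma,&\alpha_0\le\alpha\le\alpha_1,\\
\log(1+\alpha),&\alpha_1\le\alpha\le1 .
\end{cases}
\end{equation}

Lemma~\ref{round} gives $\Phi(\bl^\flat)\le G(y)$. This is at most $\Delta(\alpha)$ unless the critical symbol has large probability. The next lemma shows that a suitable code exists in that case too.

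\begin{lemma}\label{key}
Let $D=2$. Every admissible pair $(\bm\nu,\alpha)$ has a regular code $\bl$ with $\Phi(\bl)\le\Delta(\alpha)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}\label{main}
Consider binary prefix codes and let $\alpha\in(0,1]$. For every finite alphabet and every nominal distribution $\bm\mu$,
\[
\HH(\bm\nu^\dagger)\le\LL^*_\alpha(\bm\mu)\le\HH(\bm\nu^\dagger)+\Delta(\alpha),
\]
with $\Delta$ given by \eqref{Delta}. The upper bound is tight for every $\alpha$:
\[
\sup_{n,\bm\mu}\big\{\LL^*_\alpha(\bm\mu)-\HH(\bm\nu^\dagger)\big\}=\Delta(\alpha).
\]
The supremum is unchanged if $\bm\mu$ is required to be strictly positive.
\end{theorem}

\begin{proof}
The lower bound was shown in Section~\ref{sec:form}. For $\alpha<\alpha_{\max}$, the upper bound follows from Lemmas~\ref{transfer} and~\ref{key}.

Suppose that $\alpha\ge\alpha_{\max}$, so that $\HH(\bm\nu^\dagger)=\log n$. Put $k=\lceil\log n\rceil$ and $v=2^k/n\in[1,2)$. Give length $k-1$ to the $2^k-n$ most probable symbols and length $k$ to the others. The Kraft sum is one and $\mu(E_k)\le2-v$. By Lemma~\ref{layer}, the pay-off is at most $\min\{k,k+1+\alpha-v\}$. Hence
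\begin{equation}\label{unif}
\LL^*_\alpha(\bm\mu)-\log n\le\min\{\log v,\ \alpha+\psi(v)\}.
\end{equation}
If $v\le1+\alpha$, the first term is at most $\log(1+\alpha)\le G(\alpha)$. Otherwise the second term is at most $G(\alpha)$, by \eqref{G}. This completes the upper bound.

We next show that the supremum is at least $G(\alpha)$. Let $\bm\mu$ be uniform, with $k$ and $v$ as above. Any code has $l_{\max}\ge k$. Put
\[
a=\sum_x\mu(x)(k-l(x))^+=\sum_{i=1}^k(1-\mu(E_i)),\qquad b=\sum_x\mu(x)(l(x)-k)^+=\sum_{i>k}\mu(E_i).
\]
The first $k$ terms of \eqref{payoff} sum to $k-\sum_{i=1}^k(1-\mu(E_i)-\alpha)^+\ge k-(a-\alpha)^+$. The remaining terms sum to at least $b$. Since $m\le2^m-1$ for every integer $m$,
\[
a-b=\frac1n\sum_x(k-l(x))\le vK(\bl)-1\le v-1 .
\]
Thus $\LL_\alpha(\bl)\ge\min\{k,k+1+\alpha-v\}$, and \eqref{unif} is an equality. As $n$ varies, the values of $v$ are dense in $[1,2]$. When $v$ tends to $\max\{\log e,1+\alpha\}$, the right side of \eqref{unif} tends to $G(\alpha)$.

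Finally, let $\alpha\le1/2$; we show that the supremum is at least $A(\alpha)$. Take $n=2^k+2$ and $\bm\mu=(1,0,\ldots,0)$. Then
\[
\HH(\bm\nu^\dagger)=h(\alpha)+\alpha\log(2^k+1),\qquad \LL_\alpha(\bl)=(1-\alpha)l(x_1)+\alpha l_{\max}.
\]
If $l(x_1)=1$, the Kraft inequality forces $l_{\max}\ge k+2$. If $l(x_1)\ge2$, we still have $l_{\max}\ge k+1$. In both cases $\LL_\alpha(\bl)\ge1+\alpha(k+1)$. Letting $k\to\infty$ gives the lower bound $1+\alpha-h(\alpha)$.

To make this last example strictly positive, spread a mass $\eta$ evenly over $x_2,\ldots,x_n$. As $\eta\to0$, the vector $\bm\nu^\dagger$ converges to its value at $\eta=0$. So does $\LL^*_\alpha$, because it is the minimum of \eqref{payoff} over the finitely many codes with Kraft sum one.
\end{proof}

When the largest weight is small, the rounding rule alone gives a useful bound.

\begin{corollary}\label{cor}
Let $\alpha\in(0,1]$ and $p=\max_x\nu^\dagger(x)$. For every $D\ge2$,
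\[
\LL^*_\alpha(\bm\mu)-\HH(\bm\nu^\dagger)\le\sigma_D+\alpha+p .
\]
For $D=2$, the right side can be replaced by $\sigma+\max\{\alpha,\ p+\alpha(1-\alpha)\}$.
\end{corollary}
\begin{proof}
For $\alpha<\alpha_{\max}$, combine Lemma~\ref{transfer} with parts 1, 2 and 4 of Lemma~\ref{round}. For $\alpha\ge\alpha_{\max}$, the binary statement follows from \eqref{unif}. For general $D$, apply the rounding rule to the uniform vector $\bm\nu^\dagger$. The code has at most two lengths, which are consecutive, and its average length under $\bm\nu^\dagger$ is at most $\log n+\sigma_D+p$. Assign the longer words to the symbols of smallest nominal probability. By \eqref{payoff}, the pay-off exceeds that average by at most $\alpha$.
\end{proof}

As $\alpha\to0$, the binary bound reduces to that of Gallager \cite{Gallager}.

\subsection{An Algorithm for Computing the Optimal Integer Lengths}

Let $D\ge2$ be arbitrary. We may assume that $n=(D-1)M+1$ for an integer $M$. To see this, let $\delta\in\{0,\ldots,D-2\}$ be congruent to $1-n$ modulo $D-1$. For any code, $D^{l_{\max}}(1-K(\bl))$ is a nonnegative integer congruent to $1-n$. Hence there is room for $\delta$ more words of length $l_{\max}$. Assigning them to new symbols of nominal probability zero leaves \eqref{payoff} unchanged. Conversely, deleting such symbols from a code cannot increase \eqref{payoff}.

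For $0\le m\le n$, let $S(m)$ be the sum of the $m$ smallest nominal probabilities. For $m>n$, put $S(m)=1+n(m-n)$. The sequence $S$ is convex. Define
\begin{equation}\label{rec}
F(0)=0,\qquad F(j)=\min_{0\le i<j}\{F(i)+\alpha+S(Dj-i)\},\quad 1\le j\le M,
\end{equation}
and $s(j)=\lceil\log(n-(D-1)j)\rceil$.

\begin{algorithm}
\caption{Optimal integer lengths for Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[1]
\STATE Append $\delta$ symbols of probability zero and compute the partial sums $S$.
\STATE Compute $F(0),\ldots,F(M)$ and a minimizing predecessor of each positive index.
\STATE Choose $j\in\{0,\ldots,M\}$ minimizing $F(j)+s(j)$.
\STATE Follow predecessors to obtain $j=i_0>i_1>\cdots>i_b=0$. Put $m_k=Di_{k-1}-i_k$ for $1\le k\le b$.
\STATE Set $l(x_a)=s(j)+|\{k:m_k\ge n+1-a\}|$ for $1\le a\le n$.
\RETURN $\bl$, without the appended symbols.
\end{algorithmic}
\end{algorithm}

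\begin{theorem}\label{exact}
For every $D\ge2$ and $\alpha\in(0,1]$,
\begin{equation}\label{value}
\LL^*_\alpha(\bm\mu)=\min_{0\le j\le M}\{F(j)+s(j)\}.
\end{equation}
Given the sorted vector $\bm\mu$, Algorithm~\ref{alg} returns an optimal code using $\mathcal O(n+D)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
If $K(\bl)<1$, then $D^{l_{\max}}(1-K(\bl))$ is a positive multiple of $D-1$, so a longest word can be shortened. Neither this operation nor sorting the lengths increases \eqref{payoff}. Hence there is an optimal code with $l(x_1)\le\cdots\le l(x_n)=L$ whose tree is full.

Let $i_k$ be the number of internal nodes of this tree at depth at least $k$, so that $M=i_0>\cdots>i_L=0$. Counting children gives $|E_k|=Di_{k-1}-i_k$. The terms of \eqref{payoff} are nonincreasing. Let $c$ be the number of terms equal to one. Then
\[
\LL^*_\alpha(\bm\mu)=c+\sum_{k=c+1}^L\big(\alpha+S(Di_{k-1}-i_k)\big)\ge c+F(i_c).
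\]
Cutting the tree at depth $c$ leaves a full tree with $M-i_c$ internal nodes, and hence with $n-(D-1)i_c$ leaves. Therefore $c\ge s(i_c)$, which proves ``$\ge$'' in \eqref{value}.

Now consider the quantities produced by the algorithm. The minimum in \eqref{value} is at most $s(0)\le n$, whereas $S(m)>n$ for $m>n$. So $1\le m_k\le n$ for all $k$. Let $m_1^*\ge\cdots\ge m_b^*$ be the $m_k$ in decreasing order. The symbols of length at least $s(j)+k$ are exactly the last $m_k^*$ symbols. Using $D^{-a}=1-(D-1)\sum_{k=1}^aD^{-k}$ and the rearrangement inequality,
\[
D^{s(j)}K(\bl)=n-(D-1)\sum_{k=1}^bD^{-k}m_k^*
\le n-(D-1)\sum_{k=1}^bD^{-k}m_k=n-(D-1)j ,
\]
where the last sum telescopes. Thus $\bl$ is a code. By \eqref{payoff}, its pay-off is at most $s(j)+\sum_k(\alpha+S(m_k))=s(j)+F(j)$. This proves \eqref{value} and the optimality of the output.

For the running time we use the following result \cite{Wilber,GP}. Suppose that $w(i,j)$, $0\le i<j\le M$, can be evaluated in constant time and satisfies
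\[
w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad(i<i'<j<j').
\]
Then all values $F(j)=\min_{i<j}\{F(i)+w(i,j)\}$, with minimizers, can be computed in $\mathcal O(M)$ operations. The weights $w(i,j)=\alpha+S(Dj-i)$ satisfy this inequality by convexity of $S$, because $Dj-i$ and $Dj'-i'$ lie between $Dj-i'$ and $Dj'-i$ and have the same sum. The values $s(j)$ are monotone and are found in one scan. The lengths are found by counting the occurrences of each value $m_k$ and taking cumulative sums.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Both examples use binary codes.

\subsection{The size of the improvement}

The table lists values of the constant that replaces one in \eqref{old}.
\begin{center}
\begin{tabular}{c|cccccccc}
$R=2\alpha$&0.1&0.2&0.4&0.6&0.658&0.8&1&1.5\\ \hline
$\Delta(\alpha)$&0.764&0.631&0.478&0.419&0.415&0.486&0.585&0.807
\end{tabular}
\end{center}
No such improvement holds for the rounded lengths $\lceil-\log\nu^\dagger(x)\rceil$. If $\bm\mu$ is uniform on $n=2^k+1$ symbols, their pay-off is $k+1$ at every radius. Its excess over $\log n$ tends to one as $k\to\infty$. By the proof of Theorem~\ref{main}, the optimal pay-off is $k+\min\{1,\alpha+2/n\}$.

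\subsection{Huffman coding of the merged weights}

Let $n=20$, $\bm\mu=(\frac13,\frac13,\frac13,0,\ldots,0)$ and $\alpha=\frac12$. Then $\bm\nu^\dagger$ has three entries $\frac16$ and seventeen entries $\frac1{34}$, so $\HH(\bm\nu^\dagger)=\frac12\log204\approx3.836$. Theorem~\ref{main} guarantees a pay-off below $4.422$. For sorted lengths, \eqref{payoff} becomes
\[
\LL_\alpha(\bl)=\tfrac16l(x_2)+\tfrac13l(x_3)+\tfrac12l_{\max}.
\]
The Shannon code of $\bm\nu^\dagger$ has three words of length $3$ and seventeen of length $6$. Its Huffman code has lengths $2,3,3$, followed by fifteen words of length $5$ and two of length $6$. Both codes have pay-off $4.5$, so both exceed the bound.

The code with three words of length $3$ and seventeen of length $5$ has pay-off $4$. It is optimal, since $l_{\max}=5$ forces $l(x_2)\ge3$, while $l_{\max}\ge6$ and $l(x_2)\ge2$ already give a pay-off of at least $4$.

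\section{Conclusions}\label{sec:con}

For binary minimax coding over a total variation ball, we have determined the largest possible cost of the integer constraint at every radius. Nominal distributions close to a point mass are extremal for $\alpha\le\alpha_0$, and uniform ones are extremal for $\alpha\ge\alpha_0$. For any fixed code alphabet, an optimal prefix code can be computed in linear time from sorted probabilities. For $D\ge3$, Corollary~\ref{cor} gives an upper bound on the cost of the integer constraint, but we have not determined the tight one.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{layer}}\label{app:layer}

The average length under $\bm\nu$ is $\sum_{k=1}^{l_{\max}}\nu(E_k)$, and every $\bm\nu$ in the ball has $\nu(E_k)\le\min\{1,\mu(E_k)+\alpha\}$. To attain all these bounds at once, remove mass $\min\{\alpha,1-\mu(E_{l_{\max}})\}$ from $\bm\mu$, taking it from the symbols in order of increasing length. Place this mass on a symbol of length $l_{\max}$. The complement of each $E_k$ then has mass $(1-\mu(E_k)-\alpha)^+$, as required.

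\subsection{Proof of Lemma~\ref{transfer}}\label{app:transfer}

Permute the lengths within $T$ and within $U$ so that the longer words go to the smaller nominal probabilities. This changes neither $K$ nor $\Phi$. By regularity, each $E_k$ with $1\le k\le l_{\max}$ has one of four forms. In each case we use \eqref{masses}.
\begin{enumerate}
\item[(i)] $E_k$ consists of $i$ symbols of $U$, with $0<i<u$. Then $\mu(E_k)+\alpha\le(q-\alpha)i/u+\alpha=\nu(E_k)+\pi_U$.
\item[(ii)] $E_k$ contains $U$ and is disjoint from $T$. Then $\mu(E_k)+\alpha=\nu(E_k)$.
\item[(iii)] $E_k$ consists of $\Sigma\setminus T$ and $j$ symbols of $T$, with $0<j<t$. Then $\mu(E_k)+\alpha\le r+(\tau+\alpha)j/t=\nu(E_k)+\alpha j/t$. Also $1=\nu(E_k)+(t-j)p$. So the term of \eqref{payoff} is at most $\nu(E_k)+\pi_T$.
\item[(iv)] $E_k=\Sigma$. The term equals $\nu(E_k)=1$.
\end{enumerate}
Each of (i) and (iii) occurs for at most one $k$. Summing over $k$ gives $\LL_\alpha(\bl)\le\HH(\bm\nu)+\Phi(\bl)$.

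\subsection{Proof of Lemma~\ref{round}}\label{app:round}

1) If $\nu(x)>\nu(x')$, then $D^{-l(x)}\ge\nu(x)/\lambda>\nu(x')/\lambda\ge D^{-l(x')-1}$, so $l(x)\le l(x')$. The lengths within $T$ or $U$ are equal except while that group is being lengthened, when they differ by at most one. This proves regularity. By concavity, $\log z\ge(z-1)/(D-1)$ on $[1,D]$. Hence
\[
\sum_x\nu(x)l(x)-\HH(\bm\nu)=\log\lambda-\sum_x\nu(x)\log z(x)\le\log\lambda-\frac{\lambda K(\bl)-1}{D-1},
\]
which is \eqref{lag}.

2) The last increment lowers $\lambda K$ by $(D-1)\nu(x^\flat)$, and $K>1$ before it. This gives the first claim. A group not containing $x^\flat$ has constant length, and so has no penalty. The bound on $\pi_U$ is immediate. With $f=j/t$, the inequality $\tau\le1-\alpha$ gives $\pi_T\le\min\{(1-\alpha)(1-f),\alpha f\}\le\alpha(1-\alpha)$.

3) Before the last increment, $\lambda<\lambda K\le D$. After it, $z(x^\flat)=1$, so $\lambda/\nu(x^\flat)$ is a power of $D$. If $x^\flat$ belongs to $T$ or $U$, the symbols of that group still waiting to be lengthened have $z=D$. Their total mass is $(t-j)p\ge\pi_T$ or $q(1-i/u)\ge\pi_U$, respectively. In all cases, therefore, $\lambda K(\bl^\flat)\ge1+(D-1)(\pi_T+\pi_U)$. Adding $\lambda(1-K(\bl^\flat))$ gives $\lambda\ge1+(D-1)y$.

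4) The length $L=l^\flat(x^\flat)\ge0$ is the largest length. So the Kraft sums before and after the last increment are consecutive multiples of $2^{-L}$. The first exceeds one and the second does not. Hence $K(\bl^\flat)=1$ and $y=\pi_U\le\alpha$.

\subsection{Proof of Lemma~\ref{key}}\label{app:key}

Put $\kappa=\log(4/3)=0.41503\ldots$. We use three sets of elementary facts.

First, $\psi$ is concave, $\psi(4/3)=\kappa-1/3>0.08$, $0<\psi'(4/3)<1/12$ and $\psi(1.74)<0.06$. Therefore
\begin{equation}\label{psi}
\psi(v)\le\kappa-\tfrac13+\tfrac1{12}\big(v-\tfrac43\big)^+\quad(v>0),\qquad\quad \psi(v)\le\kappa-\tfrac13\quad(v\ge1.74).
\end{equation}

Second, $A$ decreases on $[0,1/3]$ and increases on $[1/3,1]$, with $A(1/3)=\kappa$ and $A'(1/3)=0$. On $(0,1/3]$ we have $A''(\alpha)=(\log e)/(\alpha(1-\alpha))>6$. Therefore
\begin{equation}\label{Afact}
\Delta\ge A\ge\kappa,\qquad\quad A(\tfrac13-\epsilon)\ge\kappa+3\epsilon^2\quad(0\le\epsilon<\tfrac13).
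\end{equation}

Third, $G$ is increasing and concave, $G(0.328)<\kappa$, and $G(a)>a+0.08$ for $a\le1/2$. Its tangent at $1$ gives
\begin{equation}\label{Gfact}
G(a)\le a+0.28(1-a)\qquad(0\le a\le1).
\end{equation}

We argue by induction on the number of symbols. The induction hypothesis is used only in Step~1. Uniform distributions, including the one-symbol case, are settled in Step~2.

\medskip
\noindent\emph{Step 1: $t\in\{1,2\}$ and $\tau\ge1/2$.}
Here $\alpha\le r\le1/2$. Suppose first that $t=2$ and only one symbol lies outside $T$. Then $r<1/3$, and the regular code $(1,2,2)$ satisfies
\[
\Phi\le(2-p)-(h(r)+2p)+\tfrac\alpha2\le\tfrac12+2r-h(r)\le A(r)\le A(\alpha).
\]

Otherwise, let $\bm\nu'$ be the restriction of $\bm\nu/r$ to the complement of $T$, and let $\alpha'=\alpha/r$. This pair is admissible and has the same set $U$. Let $\bl'$ be the code given for it by induction. Assign length $t$ to each symbol of $T$, which uses Kraft sum $1/2$, and length $1+l'(x)$ to every other symbol. The result $\bl$ is a regular code, because $l'\ge1$ when there are at least two other symbols. It has no penalty on $T$, and its penalty on $U$ is $r$ times that of $\bl'$. Hence
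\begin{equation}\label{ind}
\Phi(\bl)\le1-h(r)+r\Delta(\alpha').
\end{equation}

If $A(\alpha')>G(\alpha')$, then $\alpha'<1/2$. Put $\theta=(r-\alpha)/(1-\alpha)\le1/2$. The grouping identity for entropy and the bound $h(\theta)\ge2\theta$ give
\[
h(r)+rh(\alpha')-h(\alpha)=(1-\alpha)h(\theta)\ge2(r-\alpha)\ge r .
\]
So the right side of \eqref{ind}, which equals $1-h(r)+r+\alpha-rh(\alpha')$, is at most $A(\alpha)$.

If $A(\alpha')\le G(\alpha')$, then \eqref{Gfact} bounds the right side of \eqref{ind} by $1-h(r)+\alpha+0.28(r-\alpha)$. This is convex in $r\in[\alpha,1/2]$, so it suffices to check the endpoints. At $r=\alpha$ it equals $A(\alpha)$. At $r=1/2$ it equals $\alpha+0.28(1/2-\alpha)$. The last value is at most $0.38<\kappa$ if $\alpha\le1/3$, and at most $\alpha+0.05<G(\alpha)$ if $1/3\le\alpha\le1/2$.

\medskip
\noindent\emph{Step 2: applying the rounding rule.}
Assume from now on that Step~1 does not apply, and run the rounding rule. Put $\beta=\max\{\alpha,0.328\}$. If $y\le\beta$, then parts 1 and 3 of Lemma~\ref{round} and \eqref{G} give
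\[
\Phi(\bl^\flat)\le\psi(\lambda)+y\le G(y)\le G(\beta)\le\Delta(\alpha).
\]
By part 4, this covers the case $x^\flat\in U$. We may therefore assume that
\begin{equation}\label{big}
y>\beta,\qquad x^\flat\notin U .
\end{equation}
By part 3, $\lambda$ is the unique number in $[1,2)$ of the form $2^k\nu(x^\flat)$ with $k$ an integer.

\medskip
\noindent\emph{Step 3: $x^\flat\notin T$, or $x^\flat\in T$ and $t\le2$.}
Let $X=\{x^\flat\}$ in the first case and $X=T$ in the second, and put $m=\nu(X)$. Then $m<1/2$. In the first case this holds because a more probable symbol exists, and in the second because Step~1 does not apply.

Let $\bl^-$ be the vector just before the first symbol of $X$ is lengthened at the final value of $\lambda$. It is constant on $T$ and on $U$. Put $d=\lambda(K(\bl^-)-1)>0$. Lengthening a symbol $x$ lowers $\lambda K$ by $\nu(x)$, and $\pi_T$ is at most the mass of the symbols of $X$ not yet lengthened. Hence $y\le m-d$. In particular $m>\beta>1/4$, so $\lambda=4m$ and
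\begin{equation}\label{opt1}
\Phi(\bl^\flat)\le\psi(4m)+m-d .
\end{equation}

\emph{(a) Suppose that $d>q/2$.} Then $\alpha<y<(1-\alpha)/2$, so $\alpha<1/3$. The maximum of $\psi(4m)+m=3+\log m-3m$ over $m>0$ is $\sigma+\kappa<0.51$. On the other hand,
\[
A(\alpha)+\tfrac\alpha2=1+\tfrac32\alpha-h(\alpha)\ge1-\log(1+2^{-3/2})>0.56 .
\]
Since $d>\alpha/2$, \eqref{opt1} gives $\Phi(\bl^\flat)<A(\alpha)$.

\emph{(b) Suppose that $d\le q/2$.} We construct a second code by keeping $X$ short and lengthening part of $U$. Let $L$ be the common length of $U$ in $\bl^-$. It is the largest length, and $L\ge1$ because $X$ has Kraft sum $2m/\lambda=1/2$. So $i=2^{L+1}(K(\bl^-)-1)$ is a positive integer. Since $z\ge1$ on $U$, we have $\lambda2^{-L}\ge q/u$, and therefore $i/u\le2d/q\le1$.

Lengthen $i$ symbols of $U$ in $\bl^-$ by one. The result $\tilde\bl$ is regular and has Kraft sum one. By \eqref{lag} applied to $\bl^-$,
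\begin{equation}\label{opt2}
\Phi(\tilde\bl)\le\psi(\lambda)-d+\frac{qi}u+\alpha\Big(1-\frac iu\Big)\le\psi(\lambda)+\alpha+d\Big(1-\frac{2\alpha}q\Big).
\end{equation}
If $q\le2\alpha$, this is at most $\psi(\lambda)+\alpha\le G(\alpha)$, because $\lambda\ge1+y>1+\alpha$.

Let $q>2\alpha$. Since $q\le1-m$, we have $\alpha<m<1-2\alpha$. Put $\epsilon=1/3-\alpha>0$ and $c=1-2\alpha/(1-m)>0$. The right side of \eqref{opt2} is at most $\psi(4m)+\alpha+cd$. Average \eqref{opt1} and this bound with weights $c/(1+c)$ and $1/(1+c)$. The terms in $d$ cancel, and we obtain
\begin{equation}\label{avg}
\min\{\Phi(\bl^\flat),\Phi(\tilde\bl)\}\le\psi(4m)+\alpha+\frac{(m-\alpha)(1-m-2\alpha)}{2(1-m-\alpha)} .
\end{equation}
The two factors in the numerator sum to $3\epsilon$, and $1-m-\alpha>1/6+\epsilon$. So the fraction is at most
\[
\frac{9\epsilon^2}{8(1/6+\epsilon)}\le\frac\epsilon3+3\epsilon^2 .
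\]
The last inequality is equivalent to $3\epsilon^2-\frac7{24}\epsilon+\frac1{18}\ge0$, which holds because the discriminant is negative. Also $4m<4/3+8\epsilon$, so \eqref{psi} gives $\psi(4m)\le\kappa-1/3+2\epsilon/3$. Thus the right side of \eqref{avg} is at most $\kappa+3\epsilon^2$, which is at most $A(\alpha)$ by \eqref{Afact}.

\medskip
\noindent\emph{Step 4: $x^\flat\in T$ and $t\ge3$.}
Let $j\in\{1,\ldots,t\}$ be the number of symbols of $T$ lengthened at the final value of $\lambda$. By part 2 of Lemma~\ref{round},
\begin{equation}\label{yT}
y<p+\min\{(t-j)p,\ \alpha j/t\}\le(1-\alpha)(\alpha+1/t).
\end{equation}
For $t\ge7$ the right side is at most $(4/7)^2<0.328$, contrary to \eqref{big}. So $3\le t\le6$, and $p<1/t$.

\emph{(a) Suppose that $j=t$.} Then $0.328<y<p<1/3$, so $\lambda=4p<4/3$. By \eqref{psi}, $\Phi(\bl^\flat)\le\kappa$.

\emph{(b) Suppose that $j\le t-2$.} Then $t\beta<ty<\tau+(t-2)\alpha$, so $\tau>2\beta$. Together with $\tau\le1-\alpha$, this gives $\epsilon:=1/3-\alpha>0$ and
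\begin{equation}\label{caseb}
0.656<\tau\le\tfrac23+\epsilon,\qquad 0.328<y<\tfrac13-\tfrac{t-3}t\,\epsilon .
\end{equation}
For $t\ge5$, \eqref{caseb} also gives $\tau<0.68$. The possible values of $\lambda$ are as follows.
\begin{itemize}
\item If $t=3$, then either $\lambda=8p>1.74$ or $\lambda=4p<4/3$.
\item If $t=4$, then $\lambda=2\tau\le4/3+2\epsilon$.
\item If $t=5$, then $\lambda=8\tau/5<4/3$.
\item If $t=6$, then $\lambda=8\tau/3>1.74$.
\end{itemize}
For $t\ne4$, \eqref{psi} gives $\psi(\lambda)\le\kappa-1/3$, and $y<1/3$. For $t=4$, it gives $\psi(\lambda)\le\kappa-1/3+\epsilon/6$, and $y<1/3-\epsilon/4$. In every case $\Phi(\bl^\flat)\le\kappa$.

\emph{(c) Suppose that $j=t-1$.} By \eqref{yT}, $y<2p$, so $p>0.164$. If $t\ge5$, then $\alpha\le1-tp<0.18$, and
\[
y<\frac{\tau+(t-1)\alpha}t\le\frac{1+(t-2)\alpha}t<0.31,
\]
contrary to \eqref{big}. So $t\in\{3,4\}$.

We have $p<1/4$. This is clear for $t=4$. For $t=3$, $p\ge1/4$ would give $\lambda=4p$ and lengths $(1,2,2)$ on $T$, leaving no room for $U$. Hence $\lambda=8p$. One symbol of $T$ has length $2$, the other symbols of $T$ have length $3$, and all symbols outside $T$ have length at least $3$.

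If $p\le1/6$, then $\Phi(\bl^\flat)\le\psi(8p)+2p\le\kappa$ by \eqref{psi}. It remains to treat $p>1/6$.

Let $t=3$. The symbols outside $T$ have Kraft sum at most $1/2$. Lengthen all of them by one, and give length $2$ to all of $T$. This is a regular code with no penalty. The average length changes by $r-2p=1-5p$. By parts 1 and 2 of Lemma~\ref{round} and by \eqref{psi}, the new code satisfies
\[
\Phi\le\psi(8p)+1-4p\le\kappa+\big(\tfrac23-4\big)\big(p-\tfrac16\big)\le\kappa .
\]

Let $t=4$, so that $r<1/3$. Before the last increment, $T$ had Kraft sum $3/4$ and the total exceeded one. So the symbols outside $T$ have Kraft sum above $1/4$, and there are at least three of them. None of them has probability above $r/2$. Indeed, such a symbol could not belong to $U$, so we would have $\alpha\le q<r/2$. Then \eqref{yT} would give
\[
y<p+\tfrac38r=\tfrac38-\tfrac p2<\tfrac7{24},
\]
contrary to \eqref{big}. Now define
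\[
l(x)=3\quad(x\in T),\qquad l(x)=2+\lfloor\log(r/\nu(x))\rfloor\ge3\quad(x\notin T).
\]
Outside $T$ we have $\nu(x)/(4r)\le2^{-l(x)}<\nu(x)/(2r)$. So $\bl$ is a regular code with no penalty, and
\[
\Phi(\bl)\le\tau\log(2\tau)+r\log(4r)=A(r)\le A(\alpha),
\]
because $\alpha\le r<1/3$. All cases are now covered, and the lemma is proved.

\end{document}
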